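\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\vfi}{\varphi}

\title{A short proof of the stable-partition criterion\\ for a planar rigid body with two frictional contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A body resting on frictional supports is finite-time Lyapunov stable if, after any small perturbation, it soon comes to rest again without having moved far. For a planar rigid body with two contacts and inelastic impacts, V\'arkonyi and Or proved that a persistent equilibrium has this property whenever its reduced Poincar\'e map admits a stable partition. This paper gives a short, self-contained proof in the same setting, namely zero-order dynamics with generic parameters and without Painlev\'e's paradox. An energy inequality reduces stability to a bound on the stopping time. Nearly grazing impacts are controlled by a linear function of the velocity that decreases at a constant rate, and the other impacts by compactness. Two of the four conditions that define a stable partition turn out to be unnecessary.
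\end{abstract}

\section{Introduction}

Whether a body at rest recovers from a small disturbance is a basic question of contact mechanics. It is delicate even for a planar body on two frictional supports, because a disturbance of any size can start an infinite sequence of impacts. Or and Rimon \cite{OR} showed that an equilibrium is unstable if some motion is also consistent with the state of rest, and they gave conservative conditions for stability. The work \cite{VGB} found a second mechanism of instability, in which successive impacts grow. The works \cite{PTT,V} compute stability certificates by sums-of-squares programming.

For inelastic impacts, V\'arkonyi and Or \cite{VO} reduced the zero-order dynamics to two scalar functions of the impact angle: a return map $R$ and a growth factor $G$. Their main result, Theorem~4 of \cite{VO}, states that a persistent equilibrium is finite-time Lyapunov stable if the range of angles has a \emph{stable partition}. Their proof follows two pseudometrics through each type of contact mode and impact. Its hardest part concerns nearly grazing impacts, where the slip velocity is much larger than the normal velocity. There it uses the limit of $R'$, a bound on $R''$ and two estimates by infinite products. The later work \cite{OV} extends the theorem to weakly persistent equilibria and tests it experimentally. We know of no essentially different proof.

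The aim here is to prove Theorem~4 of \cite{VO} more simply. Three observations make this possible.
\begin{enumerate}
\item Friction and impacts never add kinetic energy, so the speed grows at most linearly in time. Only the stopping time has to be estimated.
\item During nearly grazing motion, each contact pushes in one fixed direction. A linear function of the velocity that annihilates both directions is unaffected by the impacts and decreases at a constant rate. A telescoping sum then replaces the derivatives of $R$ and the infinite products, whatever the value of $G$.
\item The angles at which $G$ exceeds a suitable constant $\eta<1$ are covered by finitely many short intervals, and no solution returns to one of these after leaving it.
\end{enumerate}
No lemma of \cite{VO} is assumed. We do take from that paper the model and the maps $R$ and $G$, as well as three ideas: the normal motion bounds the time between impacts, $G$ is constant near grazing, and an unsafe interval is visited in a single block of iterates. The energy inequality is standard (cf.\ \cite{S}), as is the monotonicity argument in Lemma~\ref{lem:one} (cf.\ \cite{Br}). The third observation adapts Birkhoff's covering argument for wandering points \cite{Bi}.

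Section~2 sets out the model, Section~3 describes its solutions, and Section~4 introduces the Poincar\'e map. Section~5 states and proves the stability theorem, and Section~6 discusses its scope. The four lemmas are proved in the Appendix.

\section{Problem statement}

\subsection{Zero-order dynamics and inelastic impacts}

A planar rigid body of unit mass and radius of gyration $\rho$ touches two straight supports under a constant load. Let $q=(x,z,\rho\theta)$ collect the displacement of its center of mass and its scaled rotation angle, and let $v=\dot q$. The kinetic energy is $|v|^2/2$. In the \emph{zero-order dynamics} (ZOD), all coefficients are frozen at the equilibrium $q=v=0$. The normal and tangential displacements of contact $i$ are then $z_i=N_i\cdot q$ and $x_i=T_i\cdot q$, with constant vectors $N_i,T_i\in\mathbb R^3$, and
\begin{equation}\label{eq:dyn}
\dot v=F+r_1+r_2,\qquad r_i=\lambda_iN_i+\tau_iT_i .
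\end{equation}
Here $F$ is the load, and $\lambda_i,\tau_i$ are the normal and tangential contact forces.

A state is \emph{feasible} if, for both $i$, we have $z_i\ge0$, and $\dot z_i\ge0$ when $z_i=0$. Contact $i$ is \emph{closed} if $z_i=\dot z_i=0$. If both are closed, the body is in \emph{double contact}. The forces obey
\begin{equation}\label{eq:law}
\lambda_i\ge0,\qquad \lambda_i=0\ \text{ unless contact $i$ is closed},\qquad
\tau_i\in-\mu_i\lambda_i\sgn\dot x_i ,
\end{equation}
where $\sgn0=[-1,1]$.

An \emph{impact} occurs when $z_i=0$ and $\dot z_i<0$ for some $i$. The velocity jumps to $v^+=v^-+r_1+r_2$, where the $r_i$ are now impulses. The new state must be feasible, and \eqref{eq:law} must hold in it. As in \cite{VO}, an outcome with one nonzero impulse is preferred to an outcome with two. Any further rule of selection may be used.

A \emph{contact mode} declares each contact to be free, sticking, or slipping in a given direction. It is \emph{consistent} at a state if a feasible motion in that mode, obeying \eqref{eq:dyn} and \eqref{eq:law}, can start there. A solution is built forward in time from such motions and from impacts. If impacts accumulate at a finite time, the solution continues from the limit state.

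We keep the standing assumptions of \cite{VO}.
\begin{itemize}
\item[(A1)] \emph{Generic parameters.} The vectors $N_1,N_2,T_i$ are independent for $i=1,2$; that is, neither contact normal is parallel to the line through the contacts. The equations of each kinematically possible non-static mode determine its forces and acceleration uniquely. No mode is marginal, in the sense that its consistency hinges on a force or an acceleration that is exactly zero. (This last convention is tacit in \cite{VO} and explicit in \cite{OV}.)
\item[(A2)] \emph{No Painlev\'e paradox.} Solutions can always be continued, and
\begin{equation}\label{eq:pain}
\mu_i|N_i\cdot T_i|<|N_i|^2,\qquad i=1,2 .
\end{equation}
This is inequality (11) of \cite{VO} in the present coordinates.
\end{itemize}

We measure the distance from equilibrium by $\Delta=\sqrt{|q|}+|v|$. By (A1), it is within constant factors of the distance $\max(\sqrt{z_1},\sqrt{z_2},\sqrt{|x_2|},|\dot z_1|,|\dot z_2|,|\dot x_2|)$ used in \cite{VO}.

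\begin{defn}
The equilibrium is \textbf{finite-time Lyapunov stable} (FTLS) if for each $\varepsilon>0$ there is $\delta>0$ with the following property. Every solution from a feasible state with $\Delta(0)<\delta$ keeps $\Delta(t)<\varepsilon$ and reaches static equilibrium before time $\varepsilon$.
\end{defn}

\subsection{Persistent equilibria}

\begin{defn}[\cite{VO}]
The equilibrium is \textbf{persistent} if the following hold.
\begin{itemize}
\item[(P1)] At $q=v=0$, rest is the only consistent mode.
\item[(P2)] The equations of each mode in which contact $i$ slips and contact $j$ is free give $\lambda_i<0$ or $\ddot z_j<0$.
\item[(P3)] The equations of each kinematically possible mode with two slipping contacts give $\lambda_1,\lambda_2>0$.
\end{itemize}
\end{defn}

From now on the equilibrium is persistent. Free flight cannot start from rest, so we may number the contacts so that
\begin{equation}\label{eq:fall}
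N_1\cdot F<0 .
\end{equation}

In double contact, $v$ is orthogonal to $N_1$ and $N_2$. Let $e$ be either of the two unit vectors with this property. By (A1), $T_i\cdot e\ne0$. Put $W_i=N_i-\mu_i\sgn(T_i\cdot e)\,T_i$. Slip on both contacts in the direction $e$ has an acceleration $-be$, given by
\begin{equation}\label{eq:slip}
F+\lambda_1W_1+\lambda_2W_2=-be .
\end{equation}
This equation has a unique solution by (A1), so $W_1,W_2,e$ form a basis. Moreover $b>0$: in view of (P3), the mode would be consistent at rest if $b<0$, and marginal if $b=0$.

No other mode is consistent at a moving state of double contact. Sticking is excluded by $T_i\cdot e\neq0$, free flight by \eqref{eq:fall}, and slip on one contact by (P2). Hence \emph{a body in double contact stops after time $|v|/b$}. It then stays at rest by (P1), since the ZOD is invariant under translation along $e$.

\section{Analysis of the hybrid dynamics}

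Below, $C$ denotes positive constants that do not depend on the solution and may change from line to line. The first lemma shows that only the stopping time needs to be bounded.

\begin{lem}\label{lem:energy}
Every solution satisfies $|v(t)|\le|v(0)|+|F|t$ and $\Delta(t)\le C(\Delta(0)+t)$.
\end{lem}

The second lemma describes one contact acting alone. It treats sticking and slipping together.

\begin{lem}\label{lem:one}
Let $\{i,j\}=\{1,2\}$, and remove the support of contact $j$.

(a) If $N_i\cdot v<0$, an impact at $i$ with incoming velocity $v$ has a unique outcome $\Pi_i(v)$. The map $\Pi_i$ is continuous, and $|\Pi_i(v)-v|\le C|N_i\cdot v|$. If $N_i\cdot v\ge0$, the impact law allows no nonzero impulse.

(b) The motion from a state in which $i$ is closed is unique and has no impacts. It depends continuously on that state, uniformly on bounded time intervals. It satisfies $|\dot v|\le C$ and $\ddot z_j\le-a$ for a constant $a>0$. If $N_i\cdot F\le0$, contact $i$ stays closed; otherwise $z_i,\dot z_i>0$ for $t>0$.
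\end{lem}

Now restore both supports. A \emph{step on contact $i$} starts from a feasible state in which $i$ is the only closed contact, and follows the motion of Lemma~\ref{lem:one}(b) until $j$ lands. Let $d$ be the initial value of $\sqrt{z_j}+|\dot z_j|$. Since $\ddot z_j\le-a$, the function $z_j(t)$ has exactly one positive zero. This landing time is at most $Cd$, and $\dot z_j<0$ there.

At the landing $\dot z_i\ge0$, so Lemma~\ref{lem:one}(a) rules out an impulse at $i$ alone. The outcome is therefore $\Pi_j(v^-)$ if that is feasible. If it is not, both impulses are nonzero and both contacts close. Thus the impact leads to double contact exactly when
\begin{equation}\label{eq:test}
z_i=0\quad\text{and}\quad \sigma:=N_i\cdot\Pi_j(v^-)\le0 .
\end{equation}
In every other case a step on contact $j$ starts, with velocity $\Pi_j(v^-)$. So the steps alternate between the contacts, and Lemma~\ref{lem:one} gives the following bounds.
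\begin{itemize}
\item[(B1)] A step lasts at most $Cd$. Its velocities, and also $\Pi_j(v^-)$, lie within $Cd$ of its initial velocity. The next step, if there is one, starts with $d'\le Cd$.
\end{itemize}

\section{The Poincar\'e map and its reduction}

\subsection{Definition of the maps}

By \eqref{eq:fall} and Lemma~\ref{lem:one}(b), every step on contact 1 ends in the set of pre-impact states
\[
\Ss=\{z_1=z_2=\dot z_1=0,\ \dot z_2<0\}.
\]
For a state in $\Ss$, define the impact speed and the impact angle by
\[
w=-\dot z_2,\qquad \vfi=\arctan(\dot x_2/w)\in I=(-\tfrac\pi2,\tfrac\pi2).
\]
The \emph{cycle} from this state consists of an impact, a step on contact 2, a second impact, and a step on contact 1. It returns to $\Ss$ unless \eqref{eq:test} holds at one of the impacts, in which case it ends there in double contact. The first step has $d\le Cw$ by Lemma~\ref{lem:one}(a), so (B1) yields:
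\begin{itemize}
\item[(B2)] A cycle lasts at most $Cw$. The velocities in its steps, and the values $\Pi_j(v^-)$ at its impacts, lie within $Cw$ of its initial velocity.
\end{itemize}

The ZOD is invariant under translation along $e$ and under the scaling $q(t)\mapsto s^2q(t/s)$, $s>0$. Hence $\vfi$ determines the cycle up to these symmetries. If the cycle returns to $\Ss$ with angle $\vfi'$ and speed $w'$, the \emph{reduced Poincar\'e map} and the \emph{growth map} are
\[
R(\vfi)=\vfi',\qquad G(\vfi)=w'/w .
\]
Otherwise $R(\vfi)$ is undefined, and we set $G(\vfi)=0$. We write $v_k,w_k,\vfi_k$ for the values at the $k$th crossing of $\Ss$ by a solution.

\subsection{Properties of the maps}

\begin{lem}\label{lem:cont}
The map $G$ is continuous on $I$, and $R$ is continuous on $\{G>0\}$.
\end{lem}

By (B2), the total duration of the cycles is at most $C\sum_kw_k$. This suggests the following notion.

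\begin{defn}
A set $J\subset I$ is \textbf{tame} if there is a constant $C_J$ such that, along every solution,
\[
w_m+\dots+w_n\le C_J|v_m|\qquad\text{whenever }\vfi_m,\dots,\vfi_n\in J .
\]
\end{defn}

Subsets of tame sets are tame. Since $w_m\le C|v_m|$, there are two immediate examples. The set $\{G\le\eta\}$ is tame for every $\eta<1$, by comparison with a geometric series. A set with $R(J)\cap J=\emptyset$ is tame because the sum has only one term. Nearly grazing impacts give a third example.

\begin{lem}\label{lem:end}
Each endpoint $\pm\pi/2$ is adjacent to an open interval $E^\pm\subset I$ that is tame and on which $G$ is constant.
\end{lem}

\section{Stability conditions}

Divide $I$ at finitely many points into intervals that are closed in $I$. Such an interval is \emph{safe} if $G<1$ throughout it, and \emph{unsafe} otherwise. The \emph{interval graph} has these intervals as vertices. It has an edge from $U$ to $U'\ne U$ whenever $R(U)$ meets $U'$.

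\begin{defn}[\cite{VO}]\label{def:stable}
The partition is \textbf{stable} if the following hold.
\begin{enumerate}
\item If $R$ is defined near an endpoint of $I$, then $G$ is constant on the interval adjacent to that endpoint.
\item Any such constant differs from $1$.
\item On each unsafe interval, $R(\vfi)-\vfi$ is either positive wherever it is defined or negative wherever it is defined.
\item No directed cycle of the interval graph passes through an unsafe interval.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:main}
Consider a persistent two-contact equilibrium under the ZOD, with the standing assumptions (A1) and (A2). Suppose that $I$ has a stable partition, or merely a partition satisfying conditions 3 and 4 of Definition~\ref{def:stable}. Then there is a constant $C$ such that every solution from a feasible state reaches static equilibrium at a time $t_f$, and
\[
t_f\le C\Delta(0),\qquad \Delta(t)\le C\Delta(0)\quad\text{for all }t\ge0 .
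\]
In particular, the equilibrium is FTLS.
\end{thm}

This contains Theorem~4 of \cite{VO}. It also contains Theorem~3 of \cite{VO}, which is the case where every interval is safe. The idea is to cut the sequence of crossings into a bounded number of blocks, each lying in one tame set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A finite cover.} The function $G$ is continuous, and constant near both endpoints, so it attains its maximum on each safe interval. Choose $\eta\in(0,1)$ with $G\le\eta$ on all safe intervals.

Let $U$ be unsafe. The set $\{\vfi\in U\setminus(E^-\cup E^+):G(\vfi)\ge\eta\}$ is compact. At each of its points $R$ is continuous and, by condition 3, $R(\vfi)\ne\vfi$. So the point lies in an open interval $J$ with $R(J)\cap J=\emptyset$. Take a finite subcover, add $E^-$ and $E^+$, and intersect all these intervals with $U$. Doing this for each $U$ gives tame intervals $J_1,\dots,J_p$ that cover $\{G>\eta\}$, each contained in an unsafe interval.

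\smallskip
\emph{No return.} Suppose that $\vfi_m,\vfi_n\in J_s\subset U$, with $m<n$ and $U$ unsafe. All the angles $\vfi_m,\dots,\vfi_n$ lie in $U$, since an excursion from $U$ and back would give a directed cycle through $U$, contrary to condition 4. By condition 3 they form a monotone sequence, so they all lie in $J_s$. Hence $\{k:\vfi_k\in J_s\}$ consists of consecutive integers.

\smallskip
\emph{Summation.} Cut the sequence of crossings at the beginning and the end of each of these $p$ sets of indices. This gives at most $2p+1$ blocks, the last possibly infinite. The angles of each block lie in a single one of the tame sets $J_1,\dots,J_p,\{G\le\eta\}$. So a block starting at index $m$ contributes at most $C|v_m|$ to $\sum_kw_k$. By (B2), $|v_{k+1}|\le|v_k|+Cw_k$, so the next block starts with speed at most $C|v_m|$. As the number of blocks is bounded,
\begin{equation}\label{eq:sum}
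\sum_kw_k\le C|v_1| .
\end{equation}

\emph{The stopping time.} By \eqref{eq:fall}, an initial free flight lasts at most $C\Delta(0)$, and any impact closes a contact. At most two steps then lead to double contact or to $\Ss$. By Lemma~\ref{lem:energy} and (B1), this happens within time $C\Delta(0)$, and in the second case $|v_1|\le C\Delta(0)$.

By (B2) and \eqref{eq:sum}, all the cycles together last at most $C\Delta(0)$. If there are finitely many, the last one ends in double contact. If there are infinitely many, (B2) and \eqref{eq:sum} show that the state converges as the impacts accumulate. The limit is a state of double contact because $w_k\to0$.

In every case double contact is reached within time $C\Delta(0)$. The speed is then at most $C\Delta(0)$ by Lemma~\ref{lem:energy}, and the body stops after the further time $|v|/b$. Thus $t_f\le C\Delta(0)$, and Lemma~\ref{lem:energy} gives $\Delta(t)\le C\Delta(0)$ for all $t$. FTLS follows with $\delta=\varepsilon/C$.
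\end{proof}

\section{Conclusion}

The stable-partition criterion follows from a single estimate, the bound \eqref{eq:sum} on the sum of the impact speeds. The proof needs no differentiability of $R$ and makes no distinction between growing and decaying grazing impacts. For this reason it also covers the case $G=1$ near an endpoint, which condition 2 excludes.

The remaining limitations are those of \cite{VO}. The theorem concerns the zero-order dynamics with inelastic impacts, and we have not examined its transfer to the exact equations of motion. Marginal modes cannot simply be admitted, since for $b=0$ in \eqref{eq:slip} the body would slide forever. The weakly persistent equilibria of \cite{OV} are not treated here.

\section*{Appendix -- Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
By \eqref{eq:law}, $r_i\cdot v=\lambda_i\dot z_i+\tau_i\dot x_i\le0$. Between impacts this gives $v\cdot\dot v\le|F||v|$. At an impact it gives $(v^+-v^-)\cdot v^+\le0$, so $|v^+|\le|v^-|$. Hence $|v(t)|-|F|t$ is nonincreasing, and this persists when the solution is continued from a limit state. Integration gives $|q(t)|\le|q(0)|+|v(0)|t+|F|t^2/2$, and the bound on $\Delta$ follows.
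\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Drop the index $i$, and let a bar denote orthogonal projection onto $N^\perp$. By (A1), $\bar T\ne0$. Reactions lie in the cone spanned by $N-\mu T$ and $N+\mu T$. By \eqref{eq:pain}, every nonzero reaction $r$ has $N\cdot r>0$.

Given a vector $y$, consider the reactions with $N\cdot(y+r)=0$. If $N\cdot y\ge0$, none of them is nonzero. If $N\cdot y<0$, they form a segment joining the two edges of the cone. On this segment
\begin{equation}\label{eq:seg}
y+r=\bar y+\tau\bar T,\qquad -c\,|N\cdot y|\le\tau\le c'|N\cdot y|,\qquad |r|\le C|N\cdot y|,
\end{equation}
with constants $c,c'\ge0$. Coulomb's law selects the least $\tau$ if $\dot x>0$ and the greatest $\tau$ if $\dot x<0$.

(a) A nonzero impulse closes the contact, so we take $y=v$. This settles the case $N\cdot v\ge0$. If $N\cdot v<0$, then $\dot x^+=|\bar T|^2(\tau-\tau_0)$, where $\tau_0=-\bar T\cdot\bar v/|\bar T|^2$. So Coulomb's law holds exactly when $\tau$ is the point of the interval in \eqref{eq:seg} nearest to $\tau_0$. This point is unique and continuous in $v$.

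(b) A force can act only while the contact stays closed, so we take $y=F$. If $N\cdot F\ge0$, no force acts and $\dot v=F$. In this case \eqref{eq:fall} shows that $j=1$ and $\ddot z_j<0$, and all the claims follow.

If $N\cdot F<0$, the contact cannot open, and $\dot v=\bar F+\tau\bar T$. One solution slips with constant acceleration until $\dot x=0$, if that ever happens, and has acceleration $\Pi(F)$ afterwards. Any two solutions satisfy
\[
\tfrac12\tfrac{d}{dt}|v-v'|^2=(\tau-\tau')(\dot x-\dot x')\le0,
\]
which gives uniqueness and continuous dependence. By \eqref{eq:seg}, $\dot v$ is always a convex combination of the accelerations of the two slip modes. Both modes have $\lambda>0$, so both have $\ddot z_j<0$ by (P2). This proves the bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Start the cycle at $q=0$ with $w=1$. The final state of a step depends continuously on its initial state, by Lemma~\ref{lem:one}(b) and because $z_j$ changes sign at its only positive zero. The maps $\Pi_j$ are continuous as well.

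Whether $z_i=0$ in \eqref{eq:test} does not depend on $\vfi$. It always holds at the first impact, and it holds at the second exactly when $N_2\cdot F\le0$. So each stage of the cycle is reached on an open set of angles, defined by strict inequalities $\sigma>0$, and its state is continuous on that set. In particular, the set $\{G>0\}$ is open, and $R$ and $G$ are continuous on it.

Now let $G(\vfi_0)=0$, so that \eqref{eq:test} holds at one of the impacts. Nearby angles also reach that impact. Their cycles either end there or continue with a step having $d=\sigma$. By (B1), $0\le G\le C\max(\sigma,0)$ near $\vfi_0$. The right side is continuous and vanishes at $\vfi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
Choose $e$ so that $T_2\cdot e$ has the sign of the endpoint. Using the basis in \eqref{eq:slip}, define a linear function $\ell$ by
\[
\ell(W_1)=\ell(W_2)=0,\qquad \ell(e)=1 .
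\]
Then $\ell(F)=-b<0$.

A velocity on $\Ss$ has the form $v=ue+wh$, where $h$ is the fixed vector with $N_1\cdot h=T_2\cdot h=0$ and $N_2\cdot h=-1$. Since $\tan\vfi=(T_2\cdot e)u/w$, the condition $u>Lw$ defines an open interval $E$ adjacent to the endpoint. All the velocities listed in (B2) lie within $Cw$ of $ue$. Fix $L$ so large that, for $\vfi\in E$, all of them have $\ell>0$ and $\sgn\dot x_i=\sgn(T_i\cdot e)$ for both $i$.

In such a cycle, the impulse of $\Pi_i$ and the force during a step on $i$ are, respectively,
\[
\frac{-N_i\cdot v^-}{N_i\cdot W_i}\,W_i
\qquad\text{and}\qquad
\frac{\max(0,-N_i\cdot F)}{N_i\cdot W_i}\,W_i .
\]
Therefore the functions $z_1(t),z_2(t)$ and the tests \eqref{eq:test} depend on $w$ but not on $u$. By scaling, $G$ is constant on $E$. If this constant is $0$, then $E$ is tame. Otherwise every cycle from $E$ returns to $\Ss$ and lasts $\kappa w$, for a constant $\kappa>0$. The reactions do not change $\ell(v)$, so
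\[
\ell(v_{k+1})=\ell(v_k)-b\kappa w_k\qquad\text{whenever }\vfi_k\in E .
\]
If $\vfi_m,\dots,\vfi_n\in E$, then $\ell(v_{n+1})>0$, and summing gives $b\kappa(w_m+\dots+w_n)\le\ell(v_m)\le C|v_m|$.
\end{proof}

\end{document}
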